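# Multilabel Classification with Counting Tests: What Makes Group Testing Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

Group testing reduces a multilabel problem with $d$ labels, at most $k$ per instance, to about $k^2\log d$ binary problems. Each asks whether a group of labels is hit. Since the training labels are known, this question is a design choice, and we ask what is gained when the classifiers count the labels in a group. We give two answers, for $d\ge k^3$.

First, if each label is decided by one linear threshold of the classifier outputs, almost nothing is gained. Whatever functions of the counts are used, a decoder that survives one classifier error needs $k^2\log d$ classifiers, up to factors polylogarithmic in $k\log d$.

Second, for unrestricted decoders we let each group be counted up to its own cap, and we characterize the lists of caps that permit exact recovery. Our necessary and sufficient conditions differ by at most the factor $\log k$ that is open in ordinary group testing. This gap disappears for the optimal number of classifiers, which is $\Theta(k\log k\log d+ke)$ when $e$ errors must be corrected. Counting thus removes the quadratic cost, but provably misses the information bound by a factor $\log k$.

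## 1. Introduction

A multilabel classifier is trained on pairs $(x_i,y_i)$, with features $x_i\in\mathbb R^p$ and label sets $y_i\subseteq[d]$, and must predict the label set of a new point. Often $d$ is very large, while each instance has at most $k\ll d$ labels. The one-vs-all method trains $d$ binary classifiers. Compressed sensing replaces them by $O(k\log d)$ regressors (Hsu et al., 2009). The MLGT method of Ubaru & Mazumdar (2017) keeps the subproblems binary. Each classifier predicts whether the instance has a label in a given group, and a label is returned when enough of its groups are predicted positive.

Exact recovery with MLGT takes $O(k^2\log d)$ classifiers, and $\Omega(k^2\log d/\log k)$ are necessary (D'yachkov & Rykov, 1982; Füredi, 1996). Yet a label set has only $O(k\log d)$ bits. Monotonicity of the tests does not explain the difference, since monotone encodings of length $O(k\log d)$ exist (Alon & Hod, 2009). Nor does the voting decoder alone, since some encodings of that length can be decoded by majority votes (Buhrman et al., 2002). In both cases, however, a target bit is a complicated function of the label set and is no longer a question about a group.

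Questions about the number of items in a group are studied in threshold group testing (Damaschke, 2006). Large thresholds allow subquadratic designs (De Marco et al., 2020). For a random set and vanishing error probability, selectable thresholds attain the information bound (Tran et al., 2026).

The closest work to ours is by Kowalski & Pajak (2022), where all counts saturate at a common cap $\alpha$. They prove that $\Omega(\min\{(k/\alpha)^2,d/\alpha\}+k\log(d/k)/\log\alpha)$ groups are needed. They match this up to polylogarithmic factors with a design that decodes in stages. On the decoder side, the closest work is by Garg et al. (2026). They use a rank bound of Alon (2003) to prove a nearly quadratic lower bound for threshold decoding of a *linear* encoding. That result does not apply to nonlinear tests, even to the OR.

**Proposed Approach.** We give each group a cap $T_j$ and train $T_j$ classifiers on it, asking whether it contains at least $1,2,\dots,T_j$ of the labels. MLGT is the case where all caps equal one. Put $\sigma_j=rT_j/k$. We show that groups with these caps can be chosen to identify every label set if

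$$\sum_j\ln(1+\sigma_j^2)\ge Cr\ln d\qquad\text{for all }1\le r\le k$$

(Theorem 1), and only if

$$\sum_j\Big[\ln(1+\sigma_j^2)+\sigma_j^2\ln(1+\sigma_j^{-2})\Big]\ge cr\ln d\qquad\text{for all }1\le r\le k$$

(Theorem 3).

The second statement is our first main result. Its case $r=1$ contains the classical group testing bound, and its case $r=k$ is an information bound. The new content lies between them. A group is useful mainly for label sets that differ in about $k/T_j$ places, so each of the $\log k$ scales must be paid for separately. This gives the lower bound $\Omega(k\log k\log d)$, and a nearly tight bound for every fixed number of distinct caps.

Our second main result, Theorem 4, extends the nearly quadratic bound to arbitrary functions of the group counts, when they are decoded in one pass with a non-negligible margin. MLGT is therefore nearly optimal among such schemes. In contrast, $R$ passes of a voting decoder need only $O(Rk^{1+1/R}\log d)$ classifiers (Theorem 2). That construction is a quantitative form of the staged decoding of Kowalski & Pajak, and we include it to show where the lower bounds are sharp.

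## 2. Preliminaries

Throughout, $k\ge2$ and $d\ge k^3$. The letters $c,C$ denote positive absolute constants.

**Group testing.** Groups $G_1,\dots,G_M\subseteq[d]$ are the rows of a binary matrix $A$ with columns $A^{(l)}$. We write $\nu_j(y)=|y\cap G_j|$.

**Definition 1 (Capped design).** *A capped design is a list of groups $G_j$ with positive integer caps $T_j$. It encodes $y$ by the $m=\sum_jT_j$ bits $z_{j,t}(y)=\mathbf 1[\nu_j(y)\ge t]$, $1\le t\le T_j$. It is $k$-separating if distinct sets of size at most $k$ have distinct encodings. It corrects $e$ errors if these encodings are at Hamming distance at least $2e+1$.*

We say that $y$ *saturates* group $j$ if $\nu_j(y)\ge T_j$.

**Definition 2 (One-pass decoder).** *A one-pass decoder with margin $\gamma\in(0,1]$ is a family of scores $f_i(y)=\sum_jf_{ij}(\nu_j(y))$, $i\in[d]$, with arbitrary real functions $f_{ij}$. For $|y|\le k$, we require $f_i(y)\in[\gamma,1]$ if $i\in y$, and $f_i(y)\in[-1,-\gamma]$ otherwise.*

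We use three standard facts about a binomial variable $B$ with mean $\mu$:

- $\Pr[B\ge t]\le(3\mu/t)^t$ for $t>0$.
- $\Pr[B\le\mu/2]\le\exp(-\mu/8)$. This also holds for hypergeometric variables.
- Every value of $B$ has probability $O(1/\sqrt{\operatorname{Var}B})$.

We also use the following result.

**Rank bound** (Alon, 2003, Theorem 9.3). *If a real $n\times n$ matrix has unit diagonal and off-diagonal entries smaller than $\varepsilon$ in absolute value, where $n^{-1/2}<\varepsilon<1/2$, then its rank is at least $c\ln n/(\varepsilon^2\ln(1/\varepsilon))$.*

## 3. MLC via Counting Tests

**Training.** We train one binary classifier for each bit of the encoding.

> **Algorithm 1: Training**
>
> **Input:** data $\{(x_i,y_i)\}$, a capped design, a binary learner $\mathcal C$.
>
> For every group $j$ and every $1\le t\le T_j$, set $w_{j,t}=\mathcal C(\{(x_i,z_{j,t}(y_i))\}_i)$.

**Prediction.** For fast prediction we divide the groups into $R$ stages. In stage $s$, every label lies in exactly $\ell_s$ groups.

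**Decoder.** Each pass compares the counts of the current estimate with the predictions. It then toggles the labels for which most groups disagree, as in the flipping decoder of Sipser & Spielman (1996). We set $w_{j,0}\equiv1$.

> **Algorithm 2: Prediction**
>
> **Input:** a test point $x$, the design, the classifiers.
>
> Set $\hat y=\emptyset$. For $s=1,\dots,R$:
>
> 1. For each group $j$ of stage $s$, let $t=\nu_j(\hat y)$. Flag $j$ if $t<T_j$ and $(w_{j,t}(x),w_{j,t+1}(x))\ne(1,0)$.
> 2. Toggle in $\hat y$ every label that lies in more than $\ell_s/2$ flagged groups of this stage.
>
> **Output:** $\hat y$.

The first pass reads only OR tests and is the MLGT decoder with a majority threshold.

## 4. Constructions

### 4.1. Random Constructions

For given caps and an integer $r\ge1$, define

$$\sigma_j=\frac{rT_j}{k},\qquad \Psi(r)=\sum_j\ln(1+\sigma_j^2),\qquad \Phi(r)=\sum_jg(\sigma_j^2),$$

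where $g(u)=\ln(1+u)+u\ln(1+1/u)$. The function $g$ is increasing and concave with $g(0)=0$. Hence $g(au)\le a\,g(u)$ for $a\ge1$.

**Theorem 1.** *Let $T_1,\dots,T_M\le k$ satisfy $\Psi(r)\ge Cr\ln d$ for all $1\le r\le k$. Put each label in $G_j$ independently with probability $T_j/(64k)$. With positive probability, the design is $k$-separating.*

The proof is in the supplementary material.

### 4.2. Concatenated code based constructions

Let $N(l)$ be the set of groups containing label $l$, and let $N(F)=\bigcup_{l\in F}N(l)$.

**Definition 3 (Expansion).** *A binary matrix of column weight $\ell$ is $(r,f)$-expanding if, for all disjoint label sets $F,S$ with $|F|=f$ and $|S|\le r$,*

$$\ell f-|N(F)|+\sum_{l\in S}|N(l)\cap N(F)|\le \ell f/16. \tag{1}$$

Following Kautz & Singleton (1964), we assign to each label a $q$-ary word of length $\ell$, and form one group for each position and symbol.

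**Proposition 1.** *Let $1\le f\le r\le k$, $q=512r$ and $\ell\ge64(r/f)\ln d$. Independent uniform words give an $(r,f)$-expanding matrix with positive probability.*

*Proof.* Expose the words of $F$ and then those of $S$. The left side of (1) counts the symbols that equal an earlier symbol of $F$ in the same position. At most $2r\ell$ symbols are exposed, and each is counted with conditional probability at most $f/q$. The count is therefore dominated by a binomial variable of mean $\ell f/256$. It exceeds $\ell f/16$ with probability at most $(3/16)^{\ell f/16}\le d^{-4r}$. There are at most $(d+1)^{2r}\le d^{3r}$ pairs $(F,S)$. □

## 5. Error Analysis

**Theorem 2.** *For integers $1\le R\le\log_2k$ and $e\ge0$, there is a capped design with*

$$m=O(Rk^{1+1/R}\log d+ke)$$

*for which Algorithm 2 returns every $y$ of size at most $k$ exactly, whenever at most $e$ classifiers err.*

*Proof.* Let $r_s=\lceil k^{1-s/R}\rceil$. For stage $s$, put $r=r_{s-1}$ and $f=r_s$, so that $r/f\le2k^{1/R}$. Use the matrix of Proposition 1 with

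$$\ell=\ell_s=\lceil128k^{1/R}\ln d+16e/f\rceil,$$

and give its groups the cap $T=\lceil2k/r\rceil+1$. The stage has $512r\ell T=O(k\ell)$ classifiers. Since $k^{1/R}\ge2$, we have $\sum_s1/r_s\le2$, which gives the stated total.

Let $D=y\triangle\hat y$ before pass $s$. We show that if $|D|\le r$, then fewer than $f$ labels are wrong after the pass. This suffices because $r_0=k$ and $r_R=1$.

Suppose $F$ is a set of $f$ labels that are wrong after the pass. Call a group *clean* if it contains exactly one label of $F$, no label of $D\setminus F$ and at most $T-2$ labels of $\hat y\setminus F$, and none of its classifiers errs.

At least $\ell f-2(\ell f-|N(F)|)$ groups meet $F$ exactly once. By (1) with $S=D\setminus F$, at least $14\ell f/16$ of them avoid $D\setminus F$. Since $|\hat y|\le2k$, we can split $\hat y\setminus F$ into $T-1$ sets of size at most $r$. Applying (1) to each shows that at most $\ell f/16$ groups of $N(F)$ contain $T-1$ or more of these labels. Errors affect at most $e\le\ell f/16$ groups.

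So there are at least $3\ell f/4$ clean groups, and some $i\in F$ lies in more than $\ell/2$ of them. A clean group containing $i$ is flagged exactly when $i\in D$. Hence $i$ is toggled exactly when $i\in D$, and it is correct after the pass. This is a contradiction. □

## 6. Lower Bounds

### 6.1. Arbitrary decoders

**Theorem 3.** *Every $k$-separating capped design satisfies $\Phi(r)\ge cr\ln d$ for all $1\le r\le k$.*

A group that is much too large for its cap is saturated by random labels. The supplementary material uses this to reduce Theorem 3 to the following lemma.

**Lemma 1.** *Suppose a $k$-separating design has $|G_j|\le dT_j/k$ for all $j$. Then $\Phi(r)\ge(r\ln d)/5000$ for $1\le r\le k/16$.*

The idea is to hide a random set $X$ of $r$ labels by saturating its low-cap groups with other labels. The remaining groups then carry too little information to identify it. For $r=1$ this resembles the own-subset argument of Füredi (1996). For larger $r$, hiding the labels separately loses a logarithmic factor, so we hide them jointly and discard the few that obstruct this. The last step uses the set-pair argument of Tuza (1987).

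*Proof.* Suppose $\Phi=\Phi(r)<(r\ln d)/5000$. Let $h=\lfloor k/(16r)\rfloor\ge k/(32r)$. Call group $j$ *shallow* if $T_j\le h$ and $|G_j|>k$.

**Step 1: weights.** Let $\lambda_j=\ln(1+\sigma_j^{-2})$. For a vector $u$ of nonnegative integers, put $\lambda(u)=\sum_ju_j\lambda_j$. Summing geometric series gives

$$\sum_u\exp(-\lambda(u))=\prod_j(1+\sigma_j^2)\le\exp(\Phi).$$

Consequently,

$$\#\{u:\lambda(u)\le a\}\le\exp(a+\Phi). \tag{2}$$

Let $\mathcal S$ be the family of sets of groups with total weight at most $128\Phi$. By (2), $|\mathcal S|\le\exp(129\Phi)$.

Let $X$ be a uniformly random set of $r$ labels, so $\mathbb E\nu_j(X)\le\sigma_j$. Define $b_j(X)=0$ if $j$ is shallow and $\nu_j(X)=1$, and $b_j(X)=\nu_j(X)$ otherwise. Then $\mathbb Eb_j\le16\sigma_j^2$ in every case:

- If $j$ is shallow, then $b_j\le\nu_j(\nu_j-1)$, whose mean is at most $\sigma_j^2$.
- If $T_j>h$, then $\sigma_j>1/16$, so $\sigma_j\le16\sigma_j^2$.
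- If $|G_j|\le k$, then $\mathbb E\nu_j\le rk/d\le r/k^2\le\sigma_j^2$.

Thus $\mathbb E\lambda(b(X))\le16\Phi$. Also, $W(X)=\sum_j\nu_j(X)T_j\lambda_j$ has mean at most $(k/r)\Phi\le32h\Phi$. By Markov's inequality, with probability at least $1/2$,

$$\lambda(b(X))\le64\Phi\qquad\text{and}\qquad W(X)\le128h\Phi. \tag{3}$$

**Step 2: few labels of $X$ are indispensable.** A *transversal* of a set of groups is a label set that meets all of them. For $S\in\mathcal S$ and a label set $K$, let $S_K$ consist of the groups in $S$ that are disjoint from $K$. Call $(S,K)$ *blocked* if some set of at most $k$ labels meets every transversal of $S_K$ of size at most $r$. For each blocked pair, fix one such set $U(S,K)$.

Suppose $X$ is a transversal of $S$. Start with $K=\emptyset$. While $(S,K)$ is blocked, add to $K$ a label of $(X\setminus K)\cap U(S,K)$. Such a label exists because $X\setminus K$ is a transversal of $S_K$. The process ends at a set $K=K(X,S)\subseteq X$ for which $(S,K)$ is not blocked.

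Let $s=\lceil r/12\rceil$. For fixed $S$, the first $s$ labels added have at most $k^s$ possible values. A given set of $s$ labels lies in $X$ with probability at most $(r/d)^s$. Since $kr/d\le d^{-1/3}/16$, the probability that $|K(X,S)|\ge s$ for some $S\in\mathcal S$ is at most

$$\exp(129\Phi)\,(kr/d)^s\le\exp(129\Phi)\,d^{-r/36}/16\le1/16.$$

Call $X$ *good* if (3) holds and $|K(X,S)|<r/12$ for every $S\in\mathcal S$ of which $X$ is a transversal. There are at least $\frac14\binom dr$ good sets.

**Step 3: hiding most of a good set.** Fix a good $X$. A label $a\in X$ *owns* the shallow groups with $G_j\cap X=\{a\}$. We construct $Z\subseteq X$ and a set $Y$ disjoint from $X$, with

$$|X\setminus Z|\le r/6,\qquad |Y|\le k/4,$$

such that $Y$ saturates every group owned by a label of $Z$.

For each $a\in X$, list its groups in nonincreasing order of weight, repeating group $j$ consecutively $T_j$ times. Deal this list cyclically into $h$ piles, some of which may be empty. Group $j$ appears in $T_j$ different piles because $T_j\le h$. Call the first entry of a pile its *head*, and the rest its *tail*.

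A tail entry weighs at most the average of the $h$ list entries ending at it. For entries of the same pile, these windows are disjoint. Each tail therefore weighs at most $1/h$ times the whole list. The lists together weigh at most $W(X)$.

Start with $Y=\emptyset$ and each label at its first pile. Repeat the following round $2h$ times.

1. Let $S$ be the union of the current tails of the unfinished labels. Its weight is at most $W(X)/h\le128\Phi$, so $S\in\mathcal S$. Also, $X$ is a transversal of $S$. Put $K=K(X,S)$.
2. Since $(S,K)$ is not blocked and $|X\cup Y|\le k$, there is a transversal of $S_K$ of size at most $r$ that avoids $X\cup Y$. Add it to $Y$.
3. For each unfinished $a\notin K$, add to $Y$ one label outside $X\cup Y$ from the head of its current pile, if the pile is nonempty. This is possible because shallow groups have more than $k$ labels. Then advance $a$ to its next pile. It is finished once it has advanced $h$ times.

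A round adds at most $2r$ labels, so $|Y|\le4hr\le k/4$ throughout. The groups owned by $a\notin K$ are disjoint from $K$. Hence, whenever $a$ advances, every group in the pile it leaves has received a new label of $Y$. All groups owned by a finished label are therefore saturated.

Let $Z$ be the set of finished labels. An unfinished label was in $K$ in more than $h$ rounds. The sizes of the sets $K$ sum to less than $2h\cdot r/12$. Thus $|X\setminus Z|\le r/6$.

Define the *trace* $\tau$ by $\tau_j=0$ if $Y$ saturates group $j$, and $\tau_j=\nu_j(Z)$ otherwise. By construction, $\tau\le b(X)$ coordinatewise. By (2) and (3), at most $\exp(65\Phi)$ traces occur.

**Step 4: few sets share a trace.** Consider two pairs $(Z,Y)$ and $(Z',Y')$ with the same trace and $Z\ne Z'$. Suppose $Z\cup Z'$ is disjoint from $Y\cup Y'$. Then

$$Y\cup Y'\cup Z\qquad\text{and}\qquad Y\cup Y'\cup Z'$$

are distinct sets of size at most $k$. A group saturated by $Y$ or $Y'$ is saturated by both sets. Every other group has $\nu_j(Z)=\tau_j=\nu_j(Z')$. The two encodings are equal, which is impossible.

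Now fix a trace, and choose one corresponding $Y$ for each $Z$ that occurs with it. Let $P$ contain each label independently with probability $1/k$. By the previous paragraph, the events $\{Z\subseteq P,\ Y\cap P=\emptyset\}$ are pairwise disjoint. Each has probability at least $k^{-r}(1-|Y|/k)\ge\frac34k^{-r}$. So at most $\frac43k^r$ sets $Z$ occur with this trace.

Each $Z$ arises from at most $d^{r/6}$ sets $X$. Counting the good sets gives

$$\tfrac14(d/r)^r\le\exp(65\Phi)\cdot\tfrac43k^r\cdot d^{r/6}.$$

Since $(d/(kr))^r\ge16d^{r/3}$, we get $65\Phi>(r/6)\ln d$. This contradicts the assumption on $\Phi$. □

With a common cap $\alpha\le k$, the cases $r=1$ and $r=k$ of Theorem 3 give

$$M=\Omega\Big(\frac{(k/\alpha)^2\log d}{\log(2k/\alpha)}+\frac{k\log d}{\log2\alpha}\Big).$$

For $\alpha=1$ this is the classical bound. Bounds like the first term are also known for generalized superimposed codes (De Bonis, 2016). The next two results need the intermediate values of $r$.

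**Corollary 1.** *The least number of classifiers in a capped design that corrects $e\ge0$ errors is $\Theta(k\log k\log d+ke)$.*

*Proof.* The upper bound is Theorem 2 with $R=\lfloor\log_2k\rfloor$. For the lower bound, write Theorem 3 as

$$c\ln d\le\frac{\Phi(r)}r=\frac1k\sum_jT_j\,\frac{g(\sigma_j^2)}{\sigma_j}. \tag{4}$$

Sum (4) over the powers of two $r\le k$. For each $j$, the values $\sigma_j$ form a geometric sequence of ratio two. Since $g(\sigma^2)/\sigma=O(\min\{\sigma^{1/2},\sigma^{-1/2}\})$, its sum along this sequence is $O(1)$. Hence $c\ln d\log_2k=O(m/k)$.

Finally, take a chain of label sets of sizes $0,1,\dots,k$. Each bit changes at most once along it, and each step changes at least $2e+1$ bits. So $m\ge k(2e+1)$. □

**Corollary 2.** *Among $k$-separating designs with at most $\kappa$ distinct caps, the least number of classifiers is $\Omega(k^{1+1/(2\kappa)}\log d/\log k)$ and $O(\kappa k^{1+1/(2\kappa)}\log d)$.*

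*Proof.* We may assume that all caps are at most $k$. Put $L=k^{1/(2\kappa)}$. For $1/k\le\sigma\le k$,

$$\tfrac12\min\{\sigma,1/\sigma\}\le\frac{\ln(1+\sigma^2)}{\sigma}\le\frac{g(\sigma^2)}{\sigma}\le O(\log k)\min\{\sigma,1/\sigma\}.$$

The at most $\kappa$ open intervals of radius $\ln L$ around the points $\ln(k/T_j)$ cannot cover $[0,\ln k]$. Exponentiate an uncovered point and round it up to an integer $r$. Then $\min\{\sigma_j,1/\sigma_j\}\le2/L$ for all $j$, and (4) gives the lower bound.

For the upper bound, use the caps $T=\lceil L^{2a-1}\rceil$ for $1\le a\le\kappa$, each on $\lceil4CkL\ln d/T\rceil$ groups. For every $r\le k$, one of these caps has $rT/k\in[1/L,2L]$. Its groups alone give $\Psi(r)\ge Cr\ln d$, so Theorem 1 applies. □

### 6.2. One-pass decoders

We now allow exact counts and arbitrary functions of them, and we charge only for the groups.

**Theorem 4.** *If $M$ groups admit a one-pass decoder with margin $\gamma$, then*

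$$M\ge c\,\frac{k^2\ln d}{\ln k\,\ln^2(2/\gamma)}.$$

For a linear encoding, the interference of different labels adds up, which is what Garg et al. (2026) exploit. Here it need not add up. We show instead that the score can be shrunk by a fixed factor $k$ times in succession.

*Proof.* Let $s=k/(5\ln(2/\gamma))$. The columns of $A$ are distinct, so $M\ge\log_2d$. This proves the claim when $s<3$. Assume $s\ge3$.

Put $a_l=(1,A^{(l)})\in\mathbb R^{M+1}$. Say that a set $B\not\ni i$ *represents* label $i$ if $a_i=\sum_{l\in B}u_la_l$ for some $u$ with $\|u\|_1\le s$. For $|Y|<k$ and $l\notin Y$,

$$f_i(Y\cup\{l\})=f_i(Y)+\sum_jA_{jl}\big[f_{ij}(\nu_j(Y)+1)-f_{ij}(\nu_j(Y))\big].$$

For fixed $Y$, this is linear in $a_l$. So a representation gives

$$f_i(Y\cup\{i\})=\sum_{l\in B}u_lf_i(Y\cup\{l\}) \tag{5}$$

for every such $Y$ disjoint from $B\cup\{i\}$, with coefficients that do not depend on $Y$.

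We claim that no label $i$ is represented by $k$ disjoint sets $B_1,\dots,B_k$. Suppose otherwise. The coefficients of a representation sum to one. Those on $B_t$ can therefore be written as $(1+b_t)\alpha_t-b_t\beta_t$, where $\alpha_t,\beta_t$ are probability distributions on $B_t$ and $0\le b_t\le(s-1)/2$.

Draw one label independently from each of the $k$ sets, using $\alpha_1,\dots,\alpha_t,\beta_{t+1},\dots,\beta_k$. Let $F_t$ be the expectation of $-f_i$ on the resulting label set. This set has size $k$ and omits $i$, so $\gamma\le F_t\le1$. Now average (5) for $B_t$, with $Y$ consisting of the other $k-1$ draws. We obtain

$$0<-(1+b_t)F_t+b_tF_{t-1}.$$

Hence $F_t\le\frac{s-1}{s+1}F_{t-1}\le\exp(-2/s)F_{t-1}$. It follows that $F_k\le\exp(-2k/s)<\gamma$, a contradiction.

Let $n=\lfloor d/(2k)\rfloor$. For fixed $i$, choose $2k$ disjoint random subsets of $[d]\setminus\{i\}$, each of size $n-1$. Fewer than $k$ of them represent $i$. So a single random set of that size represents $i$ with probability below $1/2$. In a random set of $n$ labels, the expected number not represented by the rest thus exceeds $n/2$. This gives a set $I$ with $|I|\ge d/(8k)$ in which no label is represented by the others.

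For $i\in I$, separate $a_i$ from the compact convex set $s\cdot\operatorname{conv}\{\pm a_l:l\in I\setminus\{i\}\}$. We obtain a linear functional $\xi_i$ with $\xi_i(a_i)=1$ and $|\xi_i(a_l)|<1/s$ for the other $l\in I$. The matrix $(\xi_i(a_l))_{i,l\in I}$ has rank at most $M+1$.

We have $s^2\le k^2/12<|I|$. Also, $s\ge3$ forces $k>8$, so $|I|\ge d^{1/3}$. The rank bound now gives $M+1\ge cs^2\ln d/\ln k$. □

**Corollary 3.** *Suppose each of $m$ target bits is an arbitrary Boolean function of the count of one group, and label $i$ is returned when $\langle v_i,\hat z\rangle\ge\theta_i$, where $\hat z$ is the vector of predictions. If recovery is exact for all $|y|\le k$ under any $e\ge1$ or fewer classifier errors, then*

$$m\ge c\,\frac{k^2\ln d}{\ln k\,\ln^2(4m/e)}.$$

*In particular, $m=\Omega\big(k^2\log d/(\log k\,\log^2(k\log d))\big)$. If the decoder corrects no errors but has integer weights bounded in absolute value by $V$, the displayed bound holds with $mV$ in place of $m/e$.*

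*Proof.* Fix $i$ and drop its index. Let $J$ hold the $e$ coordinates of $v$ that are largest in absolute value. Put $a=\sum_{t\in J}|v_t|\ge(e/m)\|v\|_1$, and define

$$f(y)=\sum_{t\notin J}v_tz_t(y)+\tfrac12\sum_{t\in J}v_t-\theta.$$

Errors within $J$ can make $\langle v,\hat z\rangle-\theta$ equal to either of $f(y)\pm a/2$. Hence $f(y)\ge a/2$ when $i\in y$, and $f(y)<-a/2$ otherwise. Since $f$ takes both signs and varies by at most $\|v\|_1$, we have $|f|\le\|v\|_1$. So the scores $f/\|v\|_1$ have margin $e/(2m)$, and Theorem 4 applies with $M\le m$.

For the second bound we may assume $m\le k^2\ln d$, and then $\ln(4m/e)=O(\log(k\log d))$. For integer weights, use $f=\langle v,z\rangle-\lceil\theta\rceil+1/2$, which gives margin $1/(2mV)$ after scaling. □

**Scope.** Corollary 1 charges a group for all thresholds up to its cap. We do not prove the same bound for designs that skip thresholds. We also do not know whether the dependence on the margin in Theorem 4 can be removed. All results concern the reduction itself. How accurately the counting classifiers can be learned depends on the data, and we report no experiments.

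# Supplementary material

## A. Random Constructions: Proof of Theorem 1

For every set $V$ of at most $k$ labels, $\nu_j(V)$ is binomial with mean at most $T_j/64$. Hence

$$\Pr[\nu_j(V)\ge T_j/2]\le(3/32)^{T_j/2}\le\exp(-T_j). \tag{6}$$

Fix disjoint sets $P,Q$, each of size at most $k$, with $r=|P|+|Q|\ge1$. Since $r\le2k$ and $\Psi$ is increasing, $\Psi(r)\ge(C/2)r\ln d$. Call group $j$ *active* for $(P,Q)$ if $\nu_j(P)\ne\nu_j(Q)$ and the smaller of these counts is below $T_j/2$. Let $p_j$ be the probability of this event.

A group that contains exactly one label of $P\cup Q$ is active. So

$$p_j\ge(\sigma_j/64)\exp(-\sigma_j/32).$$

The count of the larger of $P,Q$ has variance at least $\sigma_j/256$ and is independent of the other count. Using (6) and $\sigma_j\le2T_j$, we also get

$$1-p_j\le O(\sigma_j^{-1/2})+\exp(-\sigma_j/2).$$

Let $I_j$ indicate that $j$ is active. There is an absolute constant $c_0>0$ such that

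$$\mathbb E\exp(-\sigma_jI_j)=1-p_j(1-\exp(-\sigma_j))\le(1+\sigma_j^2)^{-c_0}.$$

Indeed, when $\sigma_j$ exceeds a sufficiently large constant, the second estimate bounds the left side by $(1+\sigma_j^2)^{-1/8}$. Below that constant, the first estimate bounds it by $1-c\sigma_j^2\le(1+\sigma_j^2)^{-c}$.

Take $C=14/c_0$. By independence of the groups and Markov's inequality,

$$\Pr\Big[\sum_j\sigma_jI_j\le4r\ln d\Big]\le d^{4r}\exp(-c_0\Psi(r))\le d^{-3r}.$$

There are at most $d^{2r}$ pairs $(P,Q)$ of total size $r$. So, except with probability $\sum_{r\ge1}d^{-r}\le1/7$, every pair satisfies

$$\sum_{j\text{ active}}T_j>4k\ln d. \tag{7}$$

Now fix distinct $y,y'$ of size at most $k$, and put $P=y\setminus y'$ and $Q=y'\setminus y$. An active group distinguishes $y$ from $y'$ unless $\nu_j(y\cap y')\ge T_j/2$. Condition on the group memberships of $P\cup Q$, which are independent of those of $y\cap y'$. By (6), the probability that (7) holds for $(P,Q)$ and no active group distinguishes the two sets is at most $d^{-4k}$.

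There are at most $(d+1)^{2k}$ pairs $(y,y')$. The total failure probability is therefore at most $1/7+(d+1)^{2k}d^{-4k}<1$. □

## B. Lower Bounds: Proof of Theorem 3

Singletons have distinct encodings, so $M\ge\log_2d$ and $\Phi(r)\ge\ln(1+k^{-2})\log_2d$. This proves the theorem for $k<32$. For $k\ge32$ it suffices to treat $r\le k/32$, because $\Phi$ is increasing and $\lfloor k/32\rfloor\ge k/64$.

Let $k'=\lfloor k/2\rfloor$, and let $Y_0$ be a uniformly random set of $k'$ labels. Put $\mu_j=k'|G_j|/d$. Form a new design on the $d'=d-k'$ labels outside $Y_0$. Delete the groups saturated by $Y_0$, and replace each remaining group by $G_j\setminus Y_0$ with cap

$$T_j'=\max\{T_j,\lceil2\mu_j\rceil\}.$$

The new encoding of $y$ determines the old encoding of $y\cup Y_0$. Hence the new design is $k'$-separating. Moreover,

$$d'\ge d/2\ge k'^3,\qquad r\le k'/16,\qquad |G_j\setminus Y_0|\le\mu_jd/k'\le d'T_j'/k'.$$

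So Lemma 1 applies for every choice of $Y_0$. Writing $\Phi'$ for the corresponding sum of the new design, it gives $\Phi'(r)\ge(r\ln d')/5000$.

Since $k'\ge k/3$, a remaining group contributes at most $9(T_j'/T_j)^2g(\sigma_j^2)$ to $\Phi'(r)$. If $\mu_j\le2T_j$, then $T_j'/T_j\le4$. Otherwise $T_j'/T_j\le3\mu_j$, and the group remains with probability at most $\exp(-\mu_j/8)$. The function $\mu^2\exp(-\mu/8)$ is bounded, so in both cases the expected contribution is $O(g(\sigma_j^2))$.

Thus $\mathbb E\Phi'(r)=O(\Phi(r))$. Since $\ln d'\ge\frac12\ln d$, we conclude that $\Phi(r)\ge cr\ln d$. □
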